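# 3DVar with Homogeneous Background Covariances: Sharp Limits for Sparsely Observed Lattice Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate weather models have been cycled in 3DVar with observations on a regular grid and a convolutional background covariance. We ask how much sparser the observations can be made by choosing the best such covariance. The setting is a scalar field on a large two-dimensional periodic lattice, with linear or linearized translation-invariant dynamics.

Suppose that the fastest-growing wave is simple, nondegenerate and travelling. We prove that, as the grid coarsens, the error growth factor of 3DVar tends to that of a forecast using no observations, for every static homogeneous covariance. This happens even in examples where a periodic covariance gives long-time accuracy at every grid spacing.

For arbitrary linear observations of vanishing density, the absolute growth factor of the dynamics is a lower bound. Point sensors attain it when the dynamics kernel is nonnegative and finitely supported.

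## 1. Introduction

Machine learning surrogates make the forecast step of data assimilation cheap, which makes it attractive to keep the analysis step cheap as well. Adrian, Sanz-Alonso and Willett [1] do so by pairing FourCastNet with a 3DVar filter. The filter observes every $k$-th point in each horizontal direction and uses a convolution as its background covariance $C$. They prove that a contraction condition on the filter gives a long-time error of order $\gamma+\varepsilon$, where $\gamma$ is the noise level and $\varepsilon$ is the one-step error of the surrogate.

Their filter remains stable for a year at $k=8,10,18$ and diverges at $k=20$. They suggest that a more elaborate covariance, together with more localized observations, might restore stability. One construction they name is the National Meteorological Center method [12], whose original implementation is diagonal in spectral space.

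This paper determines how far such improvements can go, in the sparse limit and for translation-invariant model problems, if $C$ remains a convolution. The kernel of $C$ may have any range and shape, and may be tuned to the dynamics and to $k$. We find that the regular grid and the homogeneous covariance can fail together in problems where neither is an obstacle by itself.

## 2. Contributions

For translation-invariant scalar dynamics on a large two-dimensional lattice, we:

1. Prove that static homogeneous covariances give asymptotically no reduction of error growth on coarse regular grids, under Assumption 1 on the fastest-growing wave (Theorem 1).
2. Prove a lower bound for homogeneous covariances that holds for all linear observation operators, and attain it for nonnegative, finitely supported dynamics kernels (Theorem 2).
3. Give an upwind advection example in which the conclusion of [1, Theorem 1] fails on coarse grids for all homogeneous covariances. The conclusion is recovered at arbitrarily low density by changing either the class of covariances or the sensor layout (Theorem 3).

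## 3. Related work

**Sufficient conditions for filter accuracy.** Long-time accuracy of 3DVar is known for Navier–Stokes and Lorenz models with sufficiently rich observations [4, 8], and under model error [11, 1]. Guarantees with surrogates have since been obtained for ensemble Kalman filters [15] and nudging [9]. Experiments in [2] find that learned 3DVar filters need denser observations than ensemble filters. These works do not give lower bounds over a class of covariances.

**Aliasing and detectability.** If two growing modes have the same eigenvalue and agree on the sensors, no filter can separate them. This obstruction for regular arrays is familiar in pinning control [5] and dynamical sampling [3]. For many dynamics, an approximate form of it already yields Theorem 1. The main work is to treat the remaining dynamics, which may be observable on every grid.

Our starting identity is the classical formula for a rank-one perturbation. Its connection with critical points of polynomials is developed in [13, 10].

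**Absolute and convective instability.** An instability is absolute if a localized disturbance grows at its original location, and convective if it grows only while moving away [6]. It is well known that absorbing boundaries can remove convective instabilities [14], and Theorem 2(b) uses this idea. To our knowledge, the matching lower bound over all homogeneous covariances is new, as is Theorem 1.

## 4. Methodology

### 4.1 Setting

The state is a real field on $(\mathbb Z/N\mathbb Z)^2$, so its dimension is $d=N^2$. Norms are Euclidean unless stated otherwise. The signal and observations satisfy

$$x_t^{\rm true}=\mathcal F(x_{t-1}^{\rm true}),\qquad y_t=Hx_t^{\rm true}+\gamma\eta_t,\qquad \mathbb E\|\eta_t\|\le1 .$$

**Dynamics $A$.** Either $\mathcal F=A$, or $A$ is the Jacobian of $\mathcal F$ at a steady state. We take

$$(Ax)(s)=\sum_{u\in\mathbb Z^2}\alpha_u\,x(s-u),\qquad a(\xi)=\sum_u\alpha_ue^{-iu\cdot\xi}.$$

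The real kernel $\alpha$ does not depend on $N$, and its symbol $a$ is smooth on $\mathbb T^2=\mathbb R^2/2\pi\mathbb Z^2$. With $d\xi$ the normalized Lebesgue measure, set

$$L=\max|a|,\qquad \rho_{\rm abs}=\limsup_{t\to\infty}\Big|\int_{\mathbb T^2}a(\xi)^t\,d\xi\Big|^{1/t}.$$

Thus $L$ is the growth factor of the fastest wave, and $\rho_{\rm abs}\le L$ is the growth factor of a point disturbance at its original site.

**Observation operator $H$.** If $H$ has $m$ rows, its *density* is $\delta=m/d$. When $k$ divides $N$, we write $H_k$ for restriction to the sites whose coordinates are both multiples of $k$.

### 4.2 3DVar

Given a surrogate $\mathcal F_s$ and time-independent matrices $C\succeq0$ and $R\succ0$, the analyses are

$$x_t^s=(I-KH)\mathcal F_s(x_{t-1}^s)+Ky_t,\qquad K=CH^{\rm T}(HCH^{\rm T}+R)^{-1}.$$

We call $C$ *homogeneous* if it commutes with all lattice translations. When $H=H_k$, we call $R$ homogeneous if it commutes with translations of the observation grid, as $R=rI$ does.

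We call the filter *accurate* if there is a constant $c$ such that

$$\limsup_{t\to\infty}\mathbb E\|x_t^s-x_t^{\rm true}\|\le c(\gamma+\varepsilon) \tag{1}$$

for all $\gamma,\varepsilon\ge0$, all initial states and analyses, and all $C^1$ surrogates with $\sup_x\|\mathcal F_s(x)-\mathcal F(x)\|\le\varepsilon$. Theorem 1 of [1] derives (1) from the condition $\sup_x\|(I-KH)D\mathcal F(x)\|<1$.

The *growth factor* of the filter is the spectral radius $\operatorname{spr}(M)$ of

$$M=(I-KH)A .$$

**Lemma 1.** *If $\mathcal F=A$ and $\operatorname{spr}(M)<1$, the filter is accurate. If $\mathcal F$ is $C^1$ and has a steady state with Jacobian $A$, and $\operatorname{spr}(M)>1$, the filter is not accurate.*

The proof is in Appendix C. In the second case the contraction condition also fails in every norm.

## 5. Results

### 5.1 Regular observation grids

**Assumption 1.** *There is $\xi_*\in\mathbb T^2$ with $|a(\xi_*)|=L>0$ such that:*

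- *the Hessian of $|a|$ at $\xi_*$ is negative definite;*
- *$\nabla a(\xi_*)\ne0$;*
- *$a(\xi)\ne a(\xi_*)$ for all $\xi\neq\xi_*$.*

These conditions say that a fastest-growing wave is nondegenerate, has nonzero group velocity, and shares its eigenvalue with no other wave.

**Theorem 1.** *Under Assumption 1, for each $\rho<L$ there is $k_0$ with the following property. Let $k\ge k_0$, let $N\ge k_0k^2$ be a multiple of $k$, and let $H=H_k$. Then all homogeneous $C$ and $R$ give*

$$\rho<\operatorname{spr}(M)\le L .$$

In particular, if $L>1$, no choice of covariance kernel gives (1) on sufficiently coarse grids in large domains.

The proof is in Appendix A. Homogeneity makes the Fourier coefficients of the gain nonnegative. Reducing the growth factor then forces certain products of eigenvalue differences to have prescribed arguments. At scale $1/k$, the eigenvalues of aliased waves form two lattices in the complex plane, and the constraint makes an elliptic function real on the real line. Schwarz reflection shows that this requires a rational symmetry. That symmetry in turn makes two aliased eigenvalues nearly collide.

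### 5.2 Arbitrary observation networks

**Theorem 2.** *(a) For every $H$ of density $\delta$, every $R\succ0$, every homogeneous $C$ and every integer $t\ge1$,*

$$\operatorname{spr}(M)^t\ \ge\ \frac{|\operatorname{tr}A^t|}{d}-t\,\delta\,\|A\|^t. \tag{2}$$

*Hence, for each $\rho<\rho_{\rm abs}$, there are $\delta_0>0$ and $N_0$ such that $\operatorname{spr}(M)>\rho$ whenever $\delta\le\delta_0$ and $N\ge N_0$.*

*(b) Suppose that $\alpha\ne0$ is nonnegative and supported in $[-b,b]^2$, for an integer $b\geq1$. Then*

$$\rho_{\rm abs}=\inf_{\beta\in\mathbb R^2}\sum_u\alpha_ue^{\beta\cdot u}. \tag{3}$$

*Fix $k>b$ and $\rho>\rho_{\rm abs}$, and let $k$ divide $N$. Observe the sites having at least one coordinate in $\{0,\dots,b-1\}$ modulo $k$, so that $\delta\le2b/k$. Then $C=I$ and $R=rI$ give $\operatorname{spr}(M)\le\rho$ for some $r>0$ independent of $N$.*

*If $\rho<1$, this filter is accurate for every $C^1$ map $\mathcal F$ with $|D\mathcal F(x)|\le A$ entrywise for all $x$. The constant in (1) is independent of $N$.*

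The proof is in Appendix B. Inequality (2) uses only that $C$ commutes with $A$. It therefore also covers coupled translation-invariant dynamics of several features when all features share one covariance kernel, as in [1].

**Corollary 1.** *Suppose that $\alpha$ is nonnegative and finitely supported, and that the differences of points in its support generate $\mathbb Z^2$. Then*

$$\lim_{k\to\infty}\ \liminf_{N\to\infty,\ k\mid N}\ \inf_{\substack{C,R\text{ homogeneous}\\ H=H_k}}\operatorname{spr}(M)=L,$$

$$\lim_{\delta\downarrow0}\ \liminf_{N\to\infty}\ \inf_{\substack{C\text{ homogeneous},\ R\succ0\\ H\text{ of density}\,\le\,\delta}}\operatorname{spr}(M)=\rho_{\rm abs}.$$

*The two limits differ exactly when the drift $\sum_u u\,\alpha_u$ is nonzero.*

*Proof.* The second limit is Theorem 2. The function minimized in (3) is convex, equals $L$ at zero, and has the drift as its gradient there. So $\rho_{\rm abs}=L$ exactly when the drift vanishes. In that case Theorem 2(a) and the bound $\operatorname{spr}(M)\le L$ from Appendix B give the first limit.

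If the drift is nonzero, Assumption 1 holds at $\xi_*=0$. Indeed, the support condition gives $|a(\xi)|<L$ for $\xi\ne0$. It also makes the covariance of the distribution $\alpha/L$ positive definite, and this covariance is minus the Hessian of $\log|a|$ at zero. Theorem 1 now applies. ∎

A fixed smoothing of the forecast, like the one in [1], does not change the first limit. Convolving $\alpha$ with a finitely supported probability kernel preserves both $L$ and the hypotheses of the corollary.

### 5.3 Case study: upwind advection with growth

Consider

$$(Ax)(s)=\alpha_0x(s)+\alpha_1x(s-e_1)+\alpha_2x(s-e_2),$$

where the coefficients are positive, $\alpha_0<1<\alpha_0+\alpha_1+\alpha_2$, and $\alpha_1/\alpha_2$ is transcendental. The growth may be arbitrarily weak. We also consider the bounded nonlinear map $\mathcal F(x)=A\sin x$, with the sine taken entrywise.

**Theorem 3.** *For these dynamics the following hold, with $N$ a multiple of the period of the network.*

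*(a) For all sufficiently large $k$ and $N\ge k^3$, no homogeneous $C$ and $R$ make 3DVar with $H_k$ accurate. This holds for both $\mathcal F=A$ and $\mathcal F=A\sin$.*

*(b) For $\mathcal F=A$ and every $k$, 3DVar with $H_k$ and $R=I$ is accurate for some $C$ that is invariant under translations by $k\mathbb Z^2$.*

*(c) For both maps, 3DVar with $C=I$ and a suitable $R=rI$ is accurate on periodic networks of point sensors of arbitrarily small density.*

*In (b) and (c), the constant in (1) depends on the period but not on $N$.*

The proof is in Appendix C. The gain in (b) commutes with grid translations, so it still acts by convolving the zero-filled innovations with a single kernel. What must be given up is the nonnegativity of that kernel's Fourier transform.

## 6. Conclusions

For the dynamics of Corollary 1, a homogeneous covariance cannot stabilize any exponential growth on arbitrarily coarse regular grids in large domains. With sensors placed along lines, it can do so at arbitrarily low density when $\rho_{\rm abs}<1$. When $\rho_{\rm abs}>1$, every network with a homogeneous covariance needs a positive density.

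Theorem 1 is proved by compactness and gives no numerical value of $k_0$. It treats one feature on a flat lattice, and its nonlinear consequences concern the worst case over trajectories. It therefore does not locate the threshold for FourCastNet. Effective bounds, cross-feature covariances and time-dependent covariances remain open.

## Appendix A. Proof of Theorem 1

The bound $\operatorname{spr}(M)\le L$ is proved in Appendix B(a). Suppose that the lower bound fails for some $\rho\in(0,L)$. Then there is a sequence of grids and homogeneous covariances with

$$k\to\infty,\qquad N/k^2\to\infty,\qquad \operatorname{spr}(M)\le\rho .$$

Put $h=2\pi/k$, so that $1/N=o(h^2)$. Limits are taken along this sequence, and $c>0$ denotes constants independent of $k$.

**(a) A positivity identity.**

The Fourier modes $e_\xi(s)=N^{-1}e^{i\xi\cdot s}$ are indexed by $\Omega_N=(2\pi/N)\mathbb Z^2/2\pi\mathbb Z^2$. They satisfy $Ae_\xi=a(\xi)e_\xi$ and $Ce_\xi=\hat c(\xi)e_\xi$, with $\hat c\ge0$. An *alias class* is a coset of $h\mathbb Z^2$ in $\Omega_N$ and has $k^2$ elements.

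For all $\xi$ in one class, $He_\xi=k^{-1}f$ with the same unit Fourier mode $f$ of the observation grid. Different classes give orthogonal modes, and $Rf=rf$ for some $r>0$. On the span of the class, therefore,

$$KH=p\mathbf 1^{\rm T},\qquad p(\xi)=\frac{\hat c(\xi)}{k^2r+\sum_{\xi'}\hat c(\xi')}\ge0 .$$

Here and below, $\xi'$ ranges over the class. By the matrix determinant lemma, the corresponding block of $M$ has characteristic polynomial

$$Q(z)=\prod_{\xi'}(z-a(\xi'))+\sum_\xi p(\xi)a(\xi)\prod_{\xi'\ne\xi}(z-a(\xi')).$$

Write $q(z)=Q(z)/z$. If $|a(\xi)|>\rho$, then $Q(a(\xi))\ne0$. It follows that $a(\xi)$ is not repeated in the class and that

$$p(\xi)=\frac{q(a(\xi))}{\prod_{\xi'\ne\xi}(a(\xi)-a(\xi'))}>0. \tag{4}$$

The function $q$ has at most $k^2+1$ zeros and poles, all in $|z|\le\rho$. On any fixed closed disc in $\{|z|>\rho\}$, and uniformly over classes, this gives

$$(\log q)^{(j)}=O(k^2),\qquad j=1,2,3. \tag{5}$$

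**(b) The symbol folds near $\xi_*$.**

Near $\xi_*$, write $\log(a/a(\xi_*))=-\omega+i\chi$, with $\omega$ and $\chi$ real and vanishing at $\xi_*$. By Assumption 1, $\omega$ has a nondegenerate minimum at $\xi_*$, and $\nabla\chi(\xi_*)\ne0$. The Morse lemma with a parameter gives smooth local coordinates $(\chi,y)$, centered at $\xi_*$, in which

$$\omega=\omega_0(\chi)+y^2 .$$

Let $\iota$ be the map $(\chi,y)\mapsto(\chi,-y)$, so that $a\circ\iota=a$.

Let $U=\{|\chi|<r_0,\ 0<y<r_0\}$ with $r_0$ small. Then $|a|>\rho$ on $U$. For $\xi\in U$, the value $a(\xi)$ has exactly two preimages in $\mathbb T^2$, namely $\xi$ and $\iota(\xi)$. Preimages outside the coordinate neighborhood are excluded by compactness and the last condition of Assumption 1. The real-linear map $Da:\mathbb R^2\to\mathbb C$ is invertible at both preimages.

In the original frequency coordinates, define

$$v(\xi)=\iota(\xi)-\xi\in\mathbb R^2 .$$

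Then $v\to0$ as $y\to0$. Also $Dv$ is nowhere zero, because $\iota$ reverses orientation.

For fixed $\xi_1\in U$, put $\xi_2=\iota(\xi_1)$. There are disjoint balls $B_1,B_2$ centered at these points such that

$$|a(\xi)-a(\xi')|\ge c|\xi-\xi'|\quad(\xi,\xi'\in B_l),\qquad |a(\xi)-a(\xi_1)|\ge c\quad(\xi\notin B_1\cup B_2). \tag{6}$$

**(c) Aliased eigenvalues cannot nearly collide.**

We claim that no sequence $\theta_k\to\xi_1\in U$ satisfies $v(\theta_k)\in h\mathbb Z^2$.

Suppose that one does. Choose $\theta\in\Omega_N$ within $O(1/N)$ of $\theta_k$, and put $\tilde\theta=\theta+v(\theta_k)$. These are distinct members of one class, and $|a(\theta)-a(\tilde\theta)|=o(h^2)$.

Any other member of the class in $B_1$ or $B_2$ has the form $\theta+hn$ or $\tilde\theta+hn$, respectively, with $n\in\mathbb Z^2$ and $0<|n|=O(k)$. By (6), its eigenvalue is at distance at least $ch|n|$ from both $a(\theta)$ and $a(\tilde\theta)$. The remaining eigenvalues are at distance at least $c$. Hence

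$$\sum_{\xi'\ne\theta,\tilde\theta}\frac1{|a(\theta)-a(\xi')|}=O(k^2).$$

Together with (4) and (5), this gives

$$\frac{p(\theta)}{p(\tilde\theta)}=-\frac{q(a(\theta))}{q(a(\tilde\theta))}\prod_{\xi'\ne\theta,\tilde\theta}\frac{a(\tilde\theta)-a(\xi')}{a(\theta)-a(\xi')}\longrightarrow-1 .$$

This contradicts positivity and proves the claim.

If $Dv(\xi_1)$ were invertible, the inverse function theorem would produce such a sequence. Therefore $Dv$ has rank exactly one throughout $U$.

**(d) The range of $Dv$ is a rational line.**

Fix $\xi_1\in U$ and write $Dv(\xi_1)w=(\nu\cdot w)\mu$, with $\mu,\nu\in\mathbb R^2\setminus\{0\}$. We show that $\mu$ is parallel to an integer vector.

Set $J_l=Da(\xi_l)$ and $\tau=J_2\mu\in\mathbb C\setminus\{0\}$. Differentiating $a\circ\iota=a$ gives

$$(J_1-J_2)w=\tau\,(\nu\cdot w). \tag{7}$$

Pass to a subsequence along which $(\xi_2-\xi_1)/h$ converges modulo $\mathbb Z^2$ to some $\varphi$. Choose a coordinate vector $e$ with $\ell:=\nu\cdot e\ne0$. Define

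$$\Lambda=\tau^{-1}J_2\mathbb Z^2,\qquad \zeta_n=\tau^{-1}J_2(n-\varphi),\qquad Z=\{\zeta_n:n\in\mathbb Z^2\},\qquad g=\tau^{-1}J_1e .$$

Thus $Z$ is a translate of the lattice $\Lambda\subset\mathbb C$, and (7) shows that $g\in\ell+\Lambda$.

Let $(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(-1,3,-3,1)$ be the coefficients of a third difference, and define

$$E(t)=\prod_{\zeta\in Z}\ \prod_{j=0}^3(t+jg-\zeta)^{\sigma_j},\qquad t\in\mathbb C .$$

The inner product is $1+O(|\zeta|^{-3})$ for large $\zeta$, locally uniformly in $t$. So $E$ is meromorphic. Since $Z+\Lambda=Z$, its order at $t$ is

$$\operatorname{ord}_tE=\sum_{j=0}^3\sigma_j\mathbf 1_Z(t+j\ell). \tag{8}$$

We next show that a nonzero constant multiple of $E$ is real on the real axis.

Take $t\in\mathbb R$ with $t+j\ell\notin Z$ for $j=0,\dots,3$. This excludes only a discrete set. Choose $w$ with $\nu\cdot w=t$, and choose $\theta\in\Omega_N$ with $\theta=\xi_1+hw+o(h)$. The four frequencies $\theta+jhe$ lie in one class. Write $z_j=a(\theta+jhe)$. By (4),

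$$X_k:=\prod_{j=0}^3p(\theta+jhe)^{-\sigma_j}=\prod_{j=0}^3q(z_j)^{-\sigma_j}\ \prod_{\xi'}\ \prod_{j:\ \theta+jhe\ne\xi'}\Big(\frac{z_j-a(\xi')}{h}\Big)^{\sigma_j} \tag{9}$$

is positive. The inserted powers of $h$ cancel because $\sum_j\sigma_j=0$.

A third difference with step $h$ is bounded by $h^3$ times the supremum of the third derivative. We apply this to logarithms along the segment from $\theta$ to $\theta+3he$.

- By (5), the product involving $q$ is $\exp O(k^2h^3)$, which tends to one.
- If $a(\xi')$ is at distance $\Delta>0$ from the image of the segment, the factor in (9) belonging to $\xi'$ is $\exp O(h^3/\Delta^3)$. This uses $\Delta\le2L$.

By (6), the members outside $B_1\cup B_2$ together contribute $\exp O(k^2h^3)$, which also tends to one.

Index the members in $B_1$ as $\theta+hn$. Index those in $B_2$ as $\xi_2+h(w-\varphi+n)+o(h)$, where the remainder does not depend on $n$. For $|n|$ above a fixed constant, (6) gives $\Delta\ge ch|n|$ in both cases. Their factors are thus $\exp O(|n|^{-3})$, uniformly in $k$. Since $\sum_{n\neq0}|n|^{-3}<\infty$, we may pass to the limit factor by factor.

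For fixed $n$, Taylor's formula and (7) give

$$\frac{z_j-a(\xi')}{h}\longrightarrow
\begin{cases}
J_1(je-n),&\xi'\in B_1,\\[2pt]
J_1(w+je)-J_2(w-\varphi+n)=\tau\,(t+jg-\zeta_n),&\xi'\in B_2 .
\end{cases}$$

All the limits that occur in (9) are nonzero. The members in $B_1$ therefore contribute a constant $\kappa\ne0$ that does not depend on $w$. The members in $B_2$ contribute $E(t)$. Hence $X_k\to\kappa E(t)$, and this number is real.

By the identity theorem, $\kappa E(t)=\overline{\kappa E(\bar t)}$ throughout $\mathbb C$. In particular, $\operatorname{ord}_tE=\operatorname{ord}_{\bar t}E$. Let $\bar Z$ be the complex conjugate of $Z$, and put $G=\mathbf 1_Z-\mathbf 1_{\bar Z}$. Because $\ell$ is real, (8) yields

$$\sum_{j=0}^3\sigma_jG(t+j\ell)=0\qquad\text{for all }t\in\mathbb C .$$

For each $t$, the sequence $j\mapsto G(t+j\ell)$, $j\in\mathbb Z$, is therefore a polynomial. It is bounded, so it is constant. There are two cases.

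- If $G\not\equiv0$, then $G(t)=1$ for some $t$, because $G(\bar t)=-G(t)$. Both $t$ and $t+\ell$ then lie in $Z$, so $\ell\in\Lambda$.
- If $G\equiv0$, then $\Lambda=Z-Z$ is invariant under conjugation. Choose $\lambda\in\Lambda$ with nonzero real part. Then $\lambda+\bar\lambda\in\Lambda$.

In both cases $\Lambda$ contains a nonzero real number $\lambda_0$. Thus $J_2n=\lambda_0\tau=J_2(\lambda_0\mu)$ for some $n\in\mathbb Z^2$. Since $J_2$ is invertible, $\lambda_0\mu=n$, as required.

**Combining (c) and (d).**

The range of $Dv$ varies continuously on the connected set $U$. By (d), it takes only countably many values. It is therefore a fixed line $\mathbb Rn$, with $n\in\mathbb Z^2\setminus\{0\}$.

The component of $v$ perpendicular to $n$ is then constant on $U$. This constant is zero, because $v\to0$ as $y\to0$. So $v=\psi\,n$ for a smooth real function $\psi$ with nowhere vanishing gradient.

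For any $\xi_1\in U$, there are consequently points $\theta_k\to\xi_1$ with $\psi(\theta_k)\in h\mathbb Z$. They satisfy $v(\theta_k)\in h\mathbb Z^2$, which contradicts (c). ∎

## Appendix B. Proof of Theorem 2

**(a) Lower bound for arbitrary observations.**

Set

$$P=C^{1/2}H^{\rm T}(HCH^{\rm T}+R)^{-1}HC^{1/2},\qquad X=(I-P)A .$$

Then $0\preceq P\preceq I$ and $\operatorname{rank}P\le m$. If $C\succ0$, then $C^{-1/2}MC^{1/2}=X$, because $C^{1/2}$ commutes with $A$. By continuity, $M$ and $X$ have the same characteristic polynomial for singular $C$ as well. In particular, $\operatorname{spr}(M)\le\|A\|\le L$.

Now

$$A^t-X^t=\sum_{j=0}^{t-1}X^jPA^{t-j}.$$

Each term has rank at most $m$ and norm at most $\|A\|^t$. Taking traces gives

$$|\operatorname{tr}A^t|\le d\,\operatorname{spr}(M)^t+tm\|A\|^t,$$

which is (2).

Given $0\le\rho<\rho_{\rm abs}$, fix $t$ with $|\int a^t|>\rho^t$. The Riemann sums $d^{-1}\operatorname{tr}A^t$ converge to $\int a^t$ as $N\to\infty$, so (2) gives the second assertion.

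**(b) Attainment for nonnegative kernels.**

Let $\rho_1$ be the right side of (3). The integral $\int a^t$ equals the $t$-fold convolution $\alpha^{*t}(0)$. This is at most $(\sum_u\alpha_ue^{\beta\cdot u})^t$ for every $\beta$, so $\rho_{\rm abs}\le\rho_1$.

For the converse, let $\pi$ range over probability vectors on the support of $\alpha$. The Gibbs variational formula and the minimax theorem give

$$\log\rho_1=\inf_\beta\max_\pi\sum_u\pi_u\Big(\log\frac{\alpha_u}{\pi_u}+\beta\cdot u\Big)=\max_{\pi:\ \sum_uu\pi_u=0}\ \sum_u\pi_u\log\frac{\alpha_u}{\pi_u}.$$

If the last constraint set is empty, then $\rho_1=0$ and we are done. Otherwise it is a rational polytope, so its rational points are dense. For such a point, and for $t$ with every $t\pi_u$ an integer,

$$\alpha^{*t}(0)\ge t!\prod_u\frac{\alpha_u^{t\pi_u}}{(t\pi_u)!}.$$

Stirling's formula yields $\rho_{\rm abs}\ge\rho_1$, proving (3).

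Let $\Pi$ be the projection onto the unobserved sites. These sites form square boxes, separated by observed strips of width $b$. Hence $\Pi A\Pi$ is a direct sum of zeros and copies of the restriction of $A$ to one box. Conjugating that restriction by $\operatorname{diag}(e^{\beta\cdot s})$ gives a nonnegative matrix with row sums at most $\sum_u\alpha_ue^{\beta\cdot u}$. Its spectral radius is therefore at most $\rho_{\rm abs}$.

Since $(\Pi A)^t=(\Pi A\Pi)^{t-1}\Pi A$, there is $t_0$ independent of $N$ with $\|(\Pi A)^{t_0}\|\le\rho^{t_0}/2$. For $C=I$ and $R=rI$,

$$I-KH=\Pi+\frac r{1+r}(I-\Pi),\qquad \|M-\Pi A\|\le rL .$$

Thus $\|M^{t_0}\|\le\rho^{t_0}$ for a sufficiently small $r$ independent of $N$, and $\operatorname{spr}(M)\le\rho$.

Finally, suppose that $\rho<1$ and $|D\mathcal F|\le A$. The error $e_t=x_t^s-x_t^{\rm true}$ satisfies the entrywise inequality

$$|e_t|\le M|e_{t-1}|+|(\mathcal F_s-\mathcal F)(x_{t-1}^s)|+\gamma|K\eta_t| .$$

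Here $M$ is entrywise nonnegative and $\|K\|\le1$. Iteration gives (1) with $c=\sum_{t\ge0}\|M^t\|$, which is bounded independently of $N$. ∎

## Appendix C. Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** If $\mathcal F=A$, the error satisfies

$$e_t=Me_{t-1}+(I-KH)(\mathcal F_s-A)(x_{t-1}^s)+\gamma K\eta_t .$$

When $\operatorname{spr}(M)<1$, this gives (1) with

$$c=\max(\|I-KH\|,\|K\|)\sum_{t\ge0}\|M^t\| . \tag{10}$$

For the second assertion, suppose that the filter is accurate. Take $\gamma=0$ and let the signal be the steady state $x_*$. With $\mathcal F_s=\mathcal F$, the filter iterates

$$\Phi(x)=(I-KH)\mathcal F(x)+KHx_* .$$

Since $D\Phi(x_*)=M$ has spectral radius above one, the fixed point $x_*$ is Lyapunov unstable. So there is $r_0>0$ such that, for every $\beta\in(0,r_0)$, some orbit $(z_t)$ starts within $\beta$ of $x_*$ and later reaches distance at least $r_0$.

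By (1) with $\varepsilon=0$, this orbit converges to $x_*$. Let $T$ be its first return to the open $\beta$-ball after reaching distance $r_0$. The points $z_0,\dots,z_{T-1}$ are distinct, since a repetition in a convergent orbit would force $z_{T-1}=x_*$.

Choose a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one at $z_{T-1}$ and zero at the earlier points. The matrix $I-KH$ is invertible because $R\succ0$. Define

$$\mathcal F_s=\mathcal F+\psi\,(I-KH)^{-1}(z_0-z_T).$$

This surrogate has $\varepsilon=O(\beta)$. Started at $z_0$, its analyses cycle through $z_0,\dots,z_{T-1}$, so their error has limit superior at least $r_0$. For small $\beta$, this contradicts (1). ∎

**Proof of Theorem 3.** The symbol is $a(\xi)=\alpha_0+\alpha_1e^{-i\xi_1}+\alpha_2e^{-i\xi_2}$, where now $\xi=(\xi_1,\xi_2)$. It satisfies Assumption 1, as shown in the proof of Corollary 1. We have $L=\alpha_0+\alpha_1+\alpha_2>1$, and (3) gives $\rho_{\rm abs}=\alpha_0<1$.

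Both maps fix zero, have Jacobian $A$ there, and satisfy $|D\mathcal F|\le A$. Part (a) thus follows from Theorem 1 and Lemma 1, and part (c) follows from Theorem 2(b).

For part (b), suppose that $a(\xi+u)=a(\xi)$ with $u\in(2\pi/k)\mathbb Z^2$. Then

$$\alpha_1|e^{iu_1}-1|=\alpha_2|e^{iu_2}-1| .$$

Both moduli are algebraic numbers, while $\alpha_1/\alpha_2$ is transcendental. Hence both moduli vanish, and $u=0$ in $\mathbb T^2$.

For every $\xi\in\mathbb T^2$, the $k^2\times k^2$ matrix $A_\xi=\operatorname{diag}(a(\xi+u))_u$ therefore has distinct diagonal entries. So the pair $(A_\xi,k^{-1}\mathbf 1^{\rm T})$ is observable.

We use the following standard fact [7]. For an observable pair $(B,G)$, the equation

$$C=B\big(C-CG^*(GCG^*+I)^{-1}GC\big)B^*+I$$

has a unique positive semidefinite solution. This solution depends continuously on $(B,G)$, and its gain $K=CG^*(GCG^*+I)^{-1}$ satisfies $\operatorname{spr}((I-KG)B)<1$.

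The pair $(A,H_k)$ is unitarily equivalent to a direct sum of the pairs above, so it is observable. Let $C$ be its Riccati solution. By uniqueness, $C$ is real, is invariant under translations by $k\mathbb Z^2$, and is the direct sum of the solutions for the alias classes.

The blocks of $K$ and $M$ belong to continuous families indexed by the compact set $\mathbb T^2$, and these families do not depend on $N$. Every member of the second family has spectral radius below one. Hence $\|K\|$ and $\sum_t\|M^t\|$ are bounded independently of $N$, and (10) proves (b). ∎
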